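\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{assumption}{ASSUMPTION}
\numberwithin{equation}{section}

\begin{document}

\title{Exponentially tilted likelihood inference on growing dimensional moment models under growing misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: When a model with many moment restrictions is wrong, its distance from the data distribution can grow with the number of restrictions. This paper studies the penalized exponentially tilted estimator in that setting. Let $r$ be the number of moments and $\rho$ the second moment of the population tilting weight; both may grow as powers of the sample size $n$. Under smoothness and moment conditions, the estimator has the oracle property at the pseudo-true value when $\rho r^2=o(n)$. A split-sample correction has the same limit law whenever $r$ times the largest tilting weight is at most $n^{1-\epsilon}$. The number of nonzero parameters may be as large as $r$, and the total number may be exponential in a power of $n$. In an explicit model, the first condition is necessary, the corrected estimator works for $\rho r\le n^{1-\epsilon}$, and no estimator attains the oracle rate when $\rho r/n\to\infty$.

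\section{Introduction}

\noindent Exponentially tilted (ET) likelihood (Kitamura and Stutzer, 1997; Imbens, Spady and Johnson, 1998) fits a model $E\{g(X;\theta)\}=0$ with $r$ moments and $p$ parameters by reweighting the sample. Its main advantage over empirical likelihood appears when the model is wrong: for fixed $r$ and $p$, it remains root-$n$ consistent for a pseudo-true value (Schennach, 2007).

Most of the growing-dimensional theory concerns correct models. Leng and Tang (2012) proved the oracle property of penalized empirical likelihood for $p\asymp r=o(n^{1/5})$. The expansion of Chang, Chen and Chen (2015, Proposition 2), which covers ET, needs $r^3p^2=o(n)$. Chang, Tang and Wu (2018) allowed exponentially many moments by selecting a few of them, and Chang, Shi and Zhang (2023) screened out invalid moments. In both papers the target is a true parameter. Shen and Xu (2026) reached $r=o\{(n/\log n)^{2/3}\}$ for the empirical likelihood ratio at a true value.

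The closest work is Tang, Yan and Zhao (2016), who introduced the penalized ET (PET) estimator. Their Theorem 4 gives the oracle property in a correct model with $q$ nonzero parameters and $k$ retained moments when $k^2(k+q)^3=o(n)$. A remark relaxes this to $k\asymp q=o(n^{1/3})$ under a further condition on sample derivatives. Their Theorem 5 treats misspecification. It assumes that the Lagrange multiplier is of smaller order than the tuning parameter, so the misspecification vanishes. Its normal limit rests on a fixed-dimensional argument, and no growth rate is given.

Related limits are known for general estimating equations in dimension $d$. The barrier $d^2=o(n)$ goes back to Portnoy (1988). Lin et al. (2024) showed that the jackknife moves it to roughly $d^{3/2}=o(n)$ for sub-exponential estimating functions. That condition fails for the misspecified ET score even with Gaussian moments, because the weight is lognormal. For smooth functionals of a mean or a covariance, higher-order corrections reach nearly linear dimension (Koltchinskii, 2025; Chang and Kuchibhotla, 2026). Bonhomme et al. (2026) constructed moment functions that are orthogonal to any order. To our knowledge, none of this work determines how the admissible number of moments depends on the size of the misspecification.

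In this paper that size is measured by $\rho=Ew^2$, where $w$ is the population tilting weight, and by a high-probability bound $\tau$ on the largest weight. We show that (i) the PET estimator selects the correct support and is asymptotically normal, up to a bias of order $\rho r/n$, when $\tau r\le n^{1-\epsilon}$; (ii) it has the oracle property when $\rho r^2=o(n)$; (iii) a corrected estimator has the oracle property throughout the range in (i); and (iv) condition (ii) cannot be weakened, and no estimator can improve the exponent in (iii). For a correct model $\rho=\tau=1$, so the rate $n^{1/5}$ becomes $n^{1/2}$ for PET and $n^{1-\epsilon}$ after correction. In return, we assume derivatives and moments of all orders, which is more than Tang, Yan and Zhao assume.

Several tools are borrowed. The correction is the generalized jackknife of Schucany, Gray and Owen (1971) in the split-sample form of Dhaene and Jochmans (2015), computed by a few Newton-type steps as in Andrews (2002). Expansions indexed by trees go back to Butcher (1963) and also appear in Bonhomme et al. (2026). Lemma 1 is an elementary tensor relative of the graph-sum bounds of Mingo and Speicher (2012). The lower bound uses the mixture method (Ingster and Suslina, 2003).

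Section 2 defines the estimators and states their properties. Section 3 gives the example that shows sharpness, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{Methods}

\subsection{Exponentially tilted likelihood}

\noindent Let $X,X_1,\ldots,X_n$ be i.i.d. with law $P$, and let $g(x;\theta)\in\mathbb R^r$ for $\theta\in\mathbb R^p$. Everything not called a constant may depend on $n$, and conditions are required for all large $n$. The profiled log-ET likelihood ratio is
\[
\ell(\theta)=\inf_{\nu\in\mathbb R^r}\log\Big[\frac1n\sum_{i=1}^n\exp\{\nu^\top g(X_i;\theta)\}\Big].
\]
We do not assume that $Eg(X;\theta)=0$ has a solution. The target is a saddle point $(\theta^*,\nu^*)$ of the population criterion, in the sense of Assumption 1 below. Define
\[
w=\frac{\exp\{\nu^{*\top}g(X;\theta^*)\}}{E\exp\{\nu^{*\top}g(X;\theta^*)\}},\qquad dQ=w\,dP,\qquad \rho=Ew^2<\infty,
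\]
and let $w_i$ be the value of $w$ at $X_i$. Thus $\rho-1$ is the chi-squared divergence of $Q$ from $P$, and $n/\rho$ is the effective sample size of Kong, Liu and Wong (1994). In a correct model $\nu^*=0$ and $w=\rho=1$.

\subsection{Penalized exponentially tilted likelihood}

\noindent The PET criterion is
\[
\ell_p(\theta)=\ell(\theta)-\sum_{j=1}^pp_\gamma(|\theta_j|),
\]
where $p_\gamma$ is the SCAD penalty of Fan and Li (2001) with constant $a>2$. We use only that $p_\gamma(t)=\gamma t$ on $[0,\gamma]$ and that $p_\gamma$ is constant on $[a\gamma,\infty)$.

Write $\theta=(\theta_1,\theta_2)$ and $\theta^*=(\theta_1^*,0)$, where $\theta_1^*$ holds the $q$ nonzero coordinates and $1\le q\le r$. Put $d=q+r$, $\eta=(\theta_1,\nu)$ and $\eta^*=(\theta_1^*,\nu^*)$. For $\eta=\eta^*+\delta$, let
\[
h(x,\delta)=\nu^\top g(x;\theta_1,0)-\nu^{*\top}g(x;\theta^*),\qquad
h_j(x,\delta)=\nu^\top\partial_{\theta_j}g(x;\theta_1,0)\quad(j>q).
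\]
With derivatives taken in $\delta$, define
\[
s=\nabla h(X,0),\quad H=E[w\{ss^\top+\nabla^2h(X,0)\}],\quad
\varphi=-(I_q,0)H^{-1}ws,\quad V=E\varphi\varphi^\top .
\]
For $S\subset[n]=\{1,\ldots,n\}$, let $M_S(\eta)=|S|^{-1}\sum_{i\in S}\exp\{\nu^\top g(X_i;\theta_1,0)\}$.

The oracle here knows that $\theta_2=0$ and uses all $r$ moments. A reduced system of $k$ moments, as in Tang, Yan and Zhao (2016), is the case $p=q$, $r=k$. In a correct model $V$ is the efficient variance $(\Gamma_1^\top\Sigma^{-1}\Gamma_1)^{-1}$, where $\Gamma_1=E\partial_{\theta_1}g$ and $\Sigma=Egg^\top$ at $\theta^*$.

\subsection{Selection consistency}

\noindent Fix a sequence $L\ge1$ with $L=n^{o(1)}$. We write $x\lesssim y$ if $x\le CL^Cy$, where $C$ may depend on fixed orders of derivatives and moments, but not on $n$ or on the directions involved. For bounded $L$ this means $x=O(y)$. The $L^t(P)$ norm is $\|\cdot\|_t$, and ``w.p.a.1'' means with probability approaching one.

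We suppose that $g(x;\cdot)$ is infinitely differentiable on a neighborhood of $\{\|\theta-\theta^*\|\le1/L\}$. Call a smooth function $\phi(x,\delta)$, with values in a finite-dimensional normed space, \emph{regular} if there is a constant $c_0\ge0$ such that
\begin{equation}\label{reg}
\begin{gathered}
E\big\{(1+w+w^2/\rho)\,|D^l\phi(X,0)[u_1,\ldots,u_l]|^t\big\}\lesssim1,\\
\Big\|\sup_{\|\delta\|\le1/L}|D^l\phi(X,\delta)[u_1,\ldots,u_l]|\,\Big\|_t\lesssim n^{c_0}
\end{gathered}
\end{equation}
for every $l\ge0$, every $t\ge1$ and all unit vectors $u_1,\ldots,u_l\in\mathbb R^d$.

\begin{assumption}[Pseudo-true value]
$E(ws)=0$, $H_{\nu\nu}\succeq L^{-1}I_r$, and $H_{\theta\nu}H_{\nu\nu}^{-1}H_{\nu\theta}-H_{\theta\theta}\succeq L^{-1}I_q$.
\end{assumption}

\begin{assumption}[Smoothness]
The function $h$ is regular.
\end{assumption}

\begin{assumption}[Growth]
There are $\tau\ge\rho$ and a constant $\epsilon>0$ such that $\Pr(w>\tau)\le n^{-1-\epsilon}$ and $\tau r\le n^{1-\epsilon}$.
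\end{assumption}

\begin{assumption}[Penalty]
There are $\Lambda\ge1$ and a constant $c_1>0$ such that
(i) $\Lambda^{-1}(h_j)_{j>q}$ is regular in the maximum norm;
(ii) $|E\{wh_j(X,0)\}|\le\gamma/2$ for $j>q$; and
\[
\text{(iii)}\qquad n^{c_1}\Lambda\sqrt{\frac{\tau r+\rho\log(ep)}{n}}\le\gamma\le\frac{\min_{j\le q}|\theta_j^*|}{a+1}.
\]
\end{assumption}

Assumption 1 is the first- and second-order condition for a nondegenerate population saddle point. Its existence has to be assumed even in fixed dimension (Sueishi, 2013). In Assumption 2, only one-dimensional projections at $\eta^*$ need bounded moments; the envelopes may grow polynomially. Assumption 3 does not require bounded moments of $w$. Assumption 4(ii) bounds the population score of the inactive coordinates, which is zero when $\theta^*$ is stationary in all $p$ coordinates. We do not require $\nu^*$ to be small or $p\le r$.

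\begin{theorem}[Selection and expansion]
Under Assumptions 1--4, there is a $\hat\theta$ that is w.p.a.1 a strict local maximizer of $\ell_p$ with support $\{1,\ldots,q\}$. For some constant $C$,
\[
\|\hat\theta_1-\theta_1^*\|=O_p\big\{L^C\big(\sqrt{\rho q/n}+\rho r/n\big)\big\}.
\]
Moreover, there are a constant $c>0$ and a nonrandom $b_n\in\mathbb R^q$ with $\|b_n\|\lesssim\rho r/n$ such that, for every sequence of unit vectors $u$,
\begin{equation}\label{lin}
u^\top(\hat\theta_1-\theta_1^*-b_n)=\frac1n\sum_{i=1}^nu^\top\varphi_i+O_p\big(n^{-c}\sqrt{\rho/n}\big).
\end{equation}
\end{theorem}

\subsection{Asymptotic properties of the SCAD-PET estimator}

\begin{assumption}
$V\succeq(\rho/L)I_q$, and $E(w/\sqrt\rho)^{2+2\kappa}\le n^{\kappa-c_2}$ for some constants $\kappa,c_2>0$.
\end{assumption}

The second part is a Lyapunov condition on the weights. Let $\hat\nu$ attain the infimum in $\ell(\hat\theta)$, and put $\hat\eta=(\hat\theta_1,\hat\nu)$. Define
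\[
\hat H=\nabla^2M_{[n]}(\hat\eta),\qquad
\hat\varphi_i=-(I_q,0)\hat H^{-1}\nabla M_{\{i\}}(\hat\eta),\qquad
\hat V=\frac1n\sum_{i=1}^n\hat\varphi_i\hat\varphi_i^\top .
\]
These are computed on the selected support. Let $G_n$ be a nonrandom $d_0\times q$ matrix with $d_0$ fixed and $G_nG_n^\top\to\Sigma_0$.

\begin{theorem}[Oracle property]
Under Assumptions 1--5, the following hold.

{\rm(i)} $\sqrt n\,G_nV^{-1/2}(\hat\theta_1-\theta_1^*-b_n)\stackrel{\mathcal L}{\to}N(0,\Sigma_0)$.

{\rm(ii)} If $L$ is bounded and $\rho r^2=o(n)$, then
\[
\sqrt n\,G_nV^{-1/2}(\hat\theta_1-\theta_1^*)\stackrel{\mathcal L}{\to}N(0,\Sigma_0).
\]
For unbounded $L$, this holds if $\rho r^2\le n^{1-c}$ for some constant $c>0$.

{\rm(iii)} $u^\top\hat Vu/u^\top Vu\to1$ in probability for every sequence of unit vectors $u$.

\noindent When $\rho r^2\le n$, Assumption 5 implies Assumption 3 with some $\tau\le\sqrt{n\rho}$.
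\end{theorem}

Thus the uncorrected estimator can use any number of moments that is small compared with the square root of the effective sample size.

\subsection{High-order bias correction}

\noindent Fix an integer $m\ge1$. For $S\subset[n]$, start from $\eta_S^{(0)}=\hat\eta$ and take $2m+1$ steps of
\begin{equation}\label{chord}
\eta_S^{(j+1)}=\eta_S^{(j)}-\hat H^{-1}\nabla M_S(\eta_S^{(j)}).
\end{equation}
Let $\hat\theta_{1,S}$ be the $\theta_1$-part of the last iterate. For $j=1,\ldots,m+1$, fix disjoint sets $S_{j1},\ldots,S_{jj}\subset[n]$ of size $n_j=\lfloor n/j\rfloor$. The corrected estimator is $\tilde\theta=(\tilde\theta_1,0)$, where
\begin{equation}\label{jack}
\tilde\theta_1=\sum_{j=1}^{m+1}\frac{\varpi_j}{j}\sum_{l=1}^j\hat\theta_{1,S_{jl}},\qquad
\varpi_j=\prod_{1\le l\le m+1,\ l\ne j}\frac{n_j}{n_j-n_l}.
\end{equation}
If a step is undefined, set $\tilde\theta=\hat\theta$. Given $\hat\theta$, the correction needs one matrix inversion and no further optimization.

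\begin{theorem}[Oracle property after correction]
Under Assumptions 1--5, if $(m+1)\epsilon>1/2$, then $\tilde\theta_2=0$ w.p.a.1 and
\[
\sqrt n\,G_nV^{-1/2}(\tilde\theta_1-\theta_1^*)\stackrel{\mathcal L}{\to}N(0,\Sigma_0).
\]
For nonrandom $d_0\times q$ matrices $B_n$ of rank $d_0$,
\[
n(\tilde\theta_1-\theta_1^*)^\top B_n^\top(B_n\hat VB_n^\top)^{-1}B_n(\tilde\theta_1-\theta_1^*)\stackrel{\mathcal L}{\to}\chi^2_{d_0}.
\]
\end{theorem}

The correction does not increase the asymptotic variance, and the test is valid whether or not the model is correct.

{\bf Example 1} (Instrumental variables). Let $g=Zf(Y,W^\top\theta)$, where the unit projections of $Z$ and $W$ have $L^t$ norms at most $C\sqrt t$. Suppose that $f(Y,W^\top\theta^*)$ is bounded, that each derivative of $f$ in its second argument is bounded, and that $\|\nu^*\|=O(1)$. Then every moment of $w$ is bounded. H\"older's inequality gives Assumptions 2 and 4(i) with $c_0=1/2$ and $\Lambda=\sqrt{\log(ep)}$. Assumption 3 holds with $\tau=n^\epsilon$ if $r\le n^{1-2\epsilon}$. If the remaining assumptions hold with bounded $L$, then Theorem 2(ii) covers $r=o(n^{1/2})$ and Theorem 3 covers $r\le n^{1-c}$ for every $c>0$. Also, $\log p$ may be a small power of $n$.

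{\bf Example 2} (Diverging misspecification). Let $g=X-\Gamma\theta$ and $X\sim N(\Gamma\theta^*+\mu,I_r)$, where $\Gamma^\top\Gamma=I_p$ and $\Gamma^\top\mu=0$. Then $\nu^*=-\mu$, and the Kullback--Leibler divergence of $Q$ from $P$ is $D=\|\mu\|^2/2$. Also $\log w\sim N(-D,2D)$, $Ew^t=e^{Dt(t-1)}$, $\rho=e^{2D}$ and $V=\rho I_q$.

Let $r=\lfloor n^{\kappa_1}\rfloor$ and $D=\kappa_2\log n$ with $0<\kappa_2<1/4$. Assumptions 1, 2, 4(i), 4(ii) and 5 hold with $L=\log n$ and $\Lambda=1$. The Gaussian tail bound allows $\tau=n^x$ for any $x>2\sqrt{\kappa_2}-\kappa_2$. Hence, under Assumption 4(iii), the oracle property holds for
\[
\hat\theta\ \text{ if }\ \kappa_1+\kappa_2<1/2,\qquad\qquad
\tilde\theta\ \text{ if }\ \sqrt{\kappa_1}+\sqrt{\kappa_2}<1\ \text{ and $m$ is large}.
\]
The value $1/4$ is the known boundary of the central limit theorem for such lognormal sums (Ben Arous, Bogachev and Molchanov, 2005).

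\section{An example}

\noindent Let $A\sim{\rm Bernoulli}(\alpha)$, $Y\sim{\rm Bernoulli}(1/2)$ and $Z\sim N(\mu,I_{r-2})$ be independent, with $0<\alpha\le1/2$ and $\|\mu\|\le1$. We observe $X=(A,AY,AYZ)$ and use
\begin{equation}\label{ex}
g(X;\theta)=\big(A-\tfrac12,\ A(Y-\theta),\ AYZ^\top\big)^\top,\qquad p=q=1.
\end{equation}
The model is correct when $\alpha=1/2$ and $\mu=0$. In general $\nu^*=(\nu_1^*,0,-\mu^\top)^\top$ for a suitable $\nu_1^*$, and
\[
\theta^*=\frac1{1+e^{\|\mu\|^2/2}},\qquad
w=\frac{1-A}{2(1-\alpha)}+\frac{(1-\theta^*)A}{\alpha}e^{-Y\mu^\top Z}.
\]
Indeed, under $Q$ we have $A\sim{\rm Bernoulli}(1/2)$; given $A=1$, $Y\sim{\rm Bernoulli}(\theta^*)$; and given $A=Y=1$, $Z\sim N(0,I)$. Therefore $E(ws)=0$ and
\[
H_{\theta\theta}=0,\qquad H_{\theta\nu}=(0,-\tfrac12,0^\top),\qquad
H_{\nu\nu}={\rm diag}\{\tfrac14,\ \tfrac12\theta^*(1-\theta^*),\ \tfrac12\theta^*I_{r-2}\}.
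\]
It follows that $\varphi=2wA(Y-\theta^*)$, $Ew^t\asymp\alpha^{1-t}$ for $t\ge1$, and $V\asymp\rho\asymp1/\alpha$.

The function $h$ is quadratic in $\delta$. Under each of $P$, $Q$ and $w^2dP/\rho$, the vector $AYZ$ is a mixture of zero and a Gaussian with identity covariance and mean of norm at most one. So Assumptions 1 and 2 hold with bounded $L$, for every $r$. If $\rho r\le n^{1-c}$, Assumptions 3--5 also hold, with $\tau=\rho n^{c/2}$, $\gamma=1/\log n$ and $\kappa=1$. Thus $\hat\theta$ has the oracle property if $\rho r^2=o(n)$, and $\tilde\theta$ has it if $\rho r\le n^{1-c}$ and $m$ is large.

\begin{theorem}[Sharpness]
In model \eqref{ex}, suppose that $n\alpha\to\infty$.

{\rm(i)} Let $\mu=0$, $(a+1)\gamma\le1/2$ and $\liminf\rho r^2/n>0$. Then no sequence of local maximizers $\hat\theta$ of $\ell_p$ with $\ell(\hat\theta)>-\infty$ satisfies $\sqrt{n/V}(\hat\theta-\theta^*)\stackrel{\mathcal L}{\to}N(0,1)$.

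{\rm(ii)} If $\rho r/n\to\infty$, then for every estimator $T_n$ and every constant $C$,
\[
\liminf_{n\to\infty}\ \sup_{\|\mu\|\le1}{\Pr}_\mu\big(|T_n-\theta^*|>C\sqrt{\rho/n}\big)\ge\tfrac12 .
\]
\end{theorem}

The obstruction in (ii) comes from misspecification. In a correct model, surplus moments can be discarded without changing the target, whereas the pseudo-true value depends on all of them.

\section{Discussion}

\noindent The oracle property of PET survives misspecification of growing size, up to the boundary $r\asymp(n/\rho)^{1/2}$. When $\tau=\rho n^{o(1)}$, the correction moves the boundary to $n/\rho$, apart from a factor $n^\epsilon$.

Some questions remain. As in Tang, Yan and Zhao (2016), the theorems concern a local maximizer, and we do not show that it is global. The factor $n^\epsilon$ is a gap between Theorems 3 and 4(ii). Theorem 4 shows sharpness over our class of models, so particular models may allow more moments. We do not claim that the regions in Example 2 are exact.

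\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent Assumptions 1--3 are in force until the proof of Theorem 4. When $r\gg\sqrt n$, a uniform Taylor expansion over a ball of radius $\sqrt{r/n}$ is not available, since $h(X_i,\delta)$ can be large on that ball. We therefore expand only at points that are polynomials in sample means, and we bound those polynomials by counting cycles in graphs.

Put
\[
\zeta=(\tau d/n)^{1/2},\qquad \beta=n^{-\epsilon/2}(\rho/n)^{1/2}.
\]
Then $n^{-1/2}\le\zeta\le\sqrt2\,n^{-\epsilon/2}$, $\beta\le\zeta$ and $\rho d/n\le\zeta^2$. The norm of a tensor is $\|T\|=\sup|T[u_1,\ldots,u_l]|$ over unit vectors. Write $\xi\prec y$, or $\xi=O_\prec(y)$, if $\Pr(\|\xi\|>n^cy)\to0$ for every $c>0$. If $\|\xi_i\|_t\lesssim y$ for every $t$, uniformly in $i\le n$, then $\max_i|\xi_i|\prec y$ by Markov's inequality.

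Let $\bar w=wI(w\le\tau)$. The event $\mathcal A=\{\max_iw_i\le\tau\}$ has probability at least $1-n^{-\epsilon}$. All sets $S$ below are nonrandom with $|S|\asymp n$, and we omit the subscript when $S=[n]$. Define
\[
\Psi_S(\delta)=\frac1{|S|}\sum_{i\in S}\bar w_i\nabla e^{h(X_i,\delta)}.
\]
On $\mathcal A$, this equals $\nabla M_S(\eta^*+\delta)/E\exp\{\nu^{*\top}g(X;\theta^*)\}$. Further, let
\[
\Omega_l(x)=D^{l+1}e^{h(x,\delta)}\big|_{\delta=0},\quad \bar\Omega_l=E(w\Omega_l),\quad
F_l=\bar w\Omega_l-\bar\Omega_l,\quad F_{l,S}=\frac1{|S|}\sum_{i\in S}F_l(X_i).
\]
Thus $\bar\Omega_0=0$, $\bar\Omega_1=H$ and $D^l\Psi_S(0)=\bar\Omega_l+F_{l,S}$.

Each $\Omega_l[u_0,\ldots,u_l]$ is a polynomial in directional derivatives of $h$, so it satisfies the first bound in \eqref{reg}. For unit vectors and integers $b\ge2$ we obtain
\begin{equation}\label{basic}
\|\bar\Omega_l\|\lesssim1,\quad\|H^{-1}\|\lesssim1,\quad\|EF_l\|\lesssim\beta,\quad
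E|F_l[u_0,\ldots,u_l]|^b\lesssim\rho\tau^{b-2}.
\end{equation}
The second bound follows from block inversion and Assumption 1. For the third, $EF_l=-E\{wI(w>\tau)\Omega_l\}$ has norm $\lesssim\{\rho\Pr(w>\tau)\}^{1/2}$ by the Cauchy--Schwarz inequality. The fourth uses $\bar w^b\le\tau^{b-2}w^2$.

A \emph{network} is a finite multigraph $\mathcal G$, with loops allowed, in which each vertex $v$ carries a tensor $T_v$ on $\mathbb R^d$ with one slot for each incident half-edge. Its \emph{value} is the sum, over all labelings of the edges by $1,\ldots,d$, of the product of the corresponding entries. Let ${\rm cyc}(\mathcal G)=\#\text{edges}-\#\text{vertices}+\#\text{components}$.

\begin{lemma}
The value of a network is at most $d^{{\rm cyc}(\mathcal G)}\prod_v\|T_v\|$ in absolute value.
\end{lemma}

\noindent{\bf Proof}. Choose a spanning forest, and fix the labels of the other ${\rm cyc}(\mathcal G)$ edges. This inserts coordinate vectors into some slots and increases no norm. A leaf of the forest now carries a vector. Inserting it into the neighboring tensor removes the leaf and does not increase the product of the norms. Repeat until only scalars remain, and then sum over the fixed labels. \qed

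\medskip
We use networks with a bounded number of vertices and edges, whose vertices are of two kinds. A \emph{fixed} vertex carries a nonrandom tensor of norm $\lesssim1$. A \emph{random} vertex $v$ carries $\sum_ia_{vi}F_{l(v)}(X_i)$, with nonrandom weights $0\le a_{vi}\le C/n$. The \emph{order} of a network is its number of random vertices.

A \emph{vector tree} is such a network on a tree with one slot left open, so that its value is a vector. A \emph{matrix tree} has two open slots. For a tree $T$, let $T^{(i)}$ be obtained by setting $a_{vi}=0$ for every $v$. It does not depend on $X_i$.

\begin{lemma}
Let $T$ be a vector tree of order $k$, let $u$ be a unit vector and let $t\ge1$.

{\rm(i)} $\big\|\,\|T\|\,\big\|_t\lesssim\zeta^k$. Also, a matrix tree of order $k$ is $O_\prec(\zeta^k)$.

{\rm(ii)} $\|u^\top(T-T^{(i)})\|_t\lesssim\tau/n$, uniformly in $i$.

{\rm(iii)} If $k\ge1$, then ${\rm var}(u^\top T)\lesssim(\rho/n)\zeta^{2k-2}$.

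{\rm(iv)} If $k\ge1$ and each random vertex carries $F_{l(v),S}$ for the same $S$, then $ET=\sum_{j=0}^{k-1}\lambda_j|S|^{-j}$. The vectors $\lambda_j$ do not depend on $S$, $\|\lambda_0\|\lesssim\beta$, and $n^{-j}\|\lambda_j\|\lesssim(\rho d/n)\zeta^{2j-2}$ for $j\ge1$.
\end{lemma}

\noindent{\bf Proof}. Consider first a network $\mathcal G$ of order $K$ with no open slot. Its value is $\sum_{\bf i}a_{\bf i}U({\bf i})$. Here ${\bf i}=(i_v)$ assigns an observation to each random vertex, $a_{\bf i}=\prod_va_{vi_v}$, and $U({\bf i})$ is the value with $F_{l(v)}(X_{i_v})$ placed at $v$.

Let $\pi$ be the partition of the random vertices according to equal indices. By independence, $EU({\bf i})=U_\pi$ is the value of the network in which each block $B$ is merged into one vertex carrying $E\bigotimes_{v\in B}F_{l(v)}(X)$. By \eqref{basic} and H\"older's inequality, this tensor has norm $\lesssim\beta$ if $|B|=1$, and $\lesssim\rho\tau^{|B|-2}$ otherwise.

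Merging keeps all edges, removes $K-|\pi|$ vertices, and lowers the number of components by some $f(\pi)\ge0$. It therefore raises ${\rm cyc}$ by $K-|\pi|-f(\pi)$. Since $K-|\pi|=\sum_B(|B|-1)$, Lemma 1 gives
\begin{equation}\label{key}
n^{|\pi|-K}|U_\pi|\lesssim d^{{\rm cyc}(\mathcal G)-f(\pi)}\prod_{B\in\pi}\omega_{|B|},\qquad
\omega_1=\beta,\quad\omega_b=\frac{\rho d}{n}\zeta^{2b-4}\ \ (b\ge2).
\end{equation}
The tuples with partition $\pi$ have total weight $O(n^{|\pi|-K})$, and $\omega_b\le\zeta^b$ for all $b$. Hence the expected value of the network is $\lesssim d^{{\rm cyc}(\mathcal G)}\zeta^K$ in absolute value. Below we may take $t$ to be an integer.

(i) The quantity $\|T\|^{2t}$ is the value of a forest of order $2tk$. For a matrix tree, $\|T\|^{2t}\le{\rm tr}\{(TT^\top)^t\}$, which is the value of a network of order $2tk$ with ${\rm cyc}=1$. Thus $E\|T\|^{2t}\lesssim d\zeta^{2tk}$ for every $t$, which suffices.

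(ii) By telescoping, $T-T^{(i)}$ is a sum of $k$ trees, each having a vertex whose weights are supported on $\{i\}$. Close one of these trees with $u$ and take $2t$ disjoint copies. In a tuple of nonzero weight, the $2t$ special vertices all have index $i$. So they lie in one block of size at least $2t$, and $f(\pi)=2t-1$. Since the index of that block is prescribed, the total weight is $O(n^{|\pi|-K-1})$. By \eqref{key}, the $2t$th moment is
\[
\lesssim n^{-1}d^{-(2t-1)}\frac{\rho d}{n}\Big(\frac{\tau d}{n}\Big)^{2t-2}=\frac{\rho\tau^{2t-2}}{n^{2t}}\le\Big(\frac\tau n\Big)^{2t}.
\]

(iii) The variance is the sum of $a_{\bf i}a_{\bf j}[E\{U({\bf i})U({\bf j})\}-EU({\bf i})\,EU({\bf j})]$ over pairs ${\bf i},{\bf j}$ that share an index. Their joint partition $\pi$ has $f(\pi)=1$ and a block of size $b\ge2$. By \eqref{key}, the first term in the bracket contributes
\[
\lesssim d^{-1}(\rho d/n)\zeta^{2b-4}\zeta^{2k-b}\le(\rho/n)\zeta^{2k-2}.
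\]
The separate partitions $\pi',\pi''$ of ${\bf i},{\bf j}$ satisfy $|\pi|\le|\pi'|+|\pi''|-1$. Applying \eqref{key} to each shows that the second term contributes $\lesssim n^{-1}\zeta^{2k}$.

(iv) With $N=|S|$, we have $Eu^\top T=\sum_\pi N^{-k}N(N-1)\cdots(N-|\pi|+1)U_\pi$. The coefficient of $U_\pi$ is a fixed polynomial in $1/N$ whose powers lie between $j_0=k-|\pi|$ and $k-1$. So $\pi$ contributes $\lesssim n^{-(j-j_0)}\prod_B\omega_{|B|}$ to $n^{-j}|u^\top\lambda_j|$ for $j\ge j_0$.

If $j_0\ge1$, the product is at most $(\rho d/n)\zeta^{2j_0-2}$, because $\omega_b\le\zeta^{2b-2}$ for all $b$ and some block has size at least two. If $j_0=0$, the product is $\beta^k$. Both claims now follow from $1/n\le\rho d/n\le\zeta^2$. \qed

\medskip
Let $\mathcal T_k$ be the class of sums of a bounded number of vector trees of order at least $k$. Let $\mathcal E_k$ consist of the random vectors $\xi$ such that, for every constant $R$, there is $\xi'\in\mathcal T_k$ with $\xi-\xi'\prec n^{-R}$. These are classes of sequences indexed by $n$. They are linear spaces, they decrease in $k$, and they are preserved by multiplication by $H$ and $H^{-1}$. Nonrandom vectors of norm $\lesssim1$ lie in $\mathcal T_0$. By Lemma 2(i), $\xi\prec\zeta^k$ for $\xi\in\mathcal E_k$.

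\begin{lemma}
Let $\phi$ be regular, $\delta\in\mathcal E_1$, and $\xi_j\in\mathcal E_{k_j}$ with $k_j\in\{0,1\}$ for $j=1,\ldots,l$. Put $k=\sum_jk_j$. Then
\begin{gather*}
\max_i\sup_{0\le y\le1}|D^l\phi(X_i,y\delta)[\xi_1,\ldots,\xi_l]|\prec\zeta^k,\\
\max_i\sup_{0\le y\le1}|\{D^l\phi(X_i,y\delta)-D^l\phi(X_i,0)\}[\xi_1,\ldots,\xi_l]|\prec\zeta^{k+1}.
\end{gather*}
\end{lemma}

\noindent{\bf Proof}. Let $N(x;u_1,\ldots,u_l)$ be a seminorm in each $u_j$, with $\|N(X;u_1,\ldots,u_l)\|_t\lesssim1$ for all $t$ and all unit vectors. We claim that
\begin{equation}\label{dec}
\max_iN(X_i;\xi_1,\ldots,\xi_l)\prec\zeta^k.
\end{equation}
Expanding in coordinates shows that the supremum of $N(X_i;\cdot)$ over $i$ and all unit vectors is $O_\prec(d^l)$. Errors of size $n^{-R}$ are therefore negligible for large $R$, and we may assume that $\xi_j\in\mathcal T_{k_j}$.

Fix $i$ and write $\xi_j=\xi_j^{(i)}+\sum_{\iota=1}^d\Delta_{j\iota}e_\iota$, where the $e_\iota$ are the coordinate vectors. By Lemma 2(i) and (ii),
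\[
\big\|\,\|\xi_j^{(i)}\|\,\big\|_t\lesssim\zeta^{k_j},\qquad
\sum_\iota\|\Delta_{j\iota}\|_t\lesssim d\tau/n=\zeta^2\le\zeta^{k_j}.
\]
Expand $N$ by subadditivity in each slot. Each term is a product of some $|\Delta_{j\iota}|$ with a value of $N(X_i;\cdot)$ at vectors that are independent of $X_i$. Apply H\"older's inequality, and bound the last factor by conditioning on the other observations. Summing gives $\|N(X_i;\xi_1,\ldots,\xi_l)\|_t\lesssim\zeta^k$ uniformly in $i$. This proves \eqref{dec}.

Now $\|\delta\|\le1/L$ w.p.a.1. Expand $D^l\phi(X_i,y\delta)[\xi_1,\ldots,\xi_l]$ in $y$ to order $K$. By \eqref{dec}, the $j$th coefficient is $O_\prec(\zeta^{k+j})$ uniformly in $i$. Applying \eqref{dec} to $n^{-c_0}\sup_{\|\delta'\|\le1/L}|D^{l+K}\phi(x,\delta')[\cdot]|$ bounds the remainder by $O_\prec(n^{c_0}\zeta^{k+K})$. Choosing $K$ with $n^{c_0}\zeta^K\le1$ proves the first assertion. The second follows by integrating the first, with $l+1$ slots and $\xi_{l+1}=\delta$. \qed

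\begin{lemma}
Let $\delta,\delta'\in\mathcal E_1$.

{\rm(i)} For every $K$,
\begin{equation}\label{tay}
\Psi_S(\delta)=\sum_{l<K}\frac1{l!}(\bar\Omega_l+F_{l,S})[\delta^{\otimes l}]+O_\prec(n^3\zeta^K).
\end{equation}

{\rm(ii)} If $\delta-\delta'\in\mathcal E_k$ with $k\ge1$, then $\Psi_S(\delta)-\Psi_S(\delta')-H(\delta-\delta')\in\mathcal E_{k+1}$.

{\rm(iii)} The matrix $J=\nabla\Psi_S(\delta)$ satisfies $J-H\prec\zeta$, and $(J^{-1}-H^{-1})\xi\in\mathcal E_{k+1}$ for $\xi\in\mathcal E_k$, $k\ge0$.
\end{lemma}

\noindent{\bf Proof}. (i) Summing over coordinates shows that $d^{-1}\nabla h$ and $d^{-1}\nabla^2h$ are regular in the Euclidean and Frobenius norms. Also $h(x,0)=0$. By Lemma 3, at the points $(X_i,y\delta)$ and uniformly in $i$ and $y\in[0,1]$,
\[
h\prec\zeta,\qquad\partial_y^lh\prec\zeta^l,\qquad\partial_y^l\nabla h\prec d\zeta^l,\qquad\partial_y^l\nabla^2h\prec d\zeta^l.
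\]
By the product and chain rules, the $K$th derivatives in $y$ of $e^h\nabla h$ and $e^h(\nabla h\nabla h^\top+\nabla^2h)$ are $O_\prec(d^2\zeta^K)$. Since $\bar w_i\le\tau\le n$, Taylor's theorem gives \eqref{tay}, and likewise
\begin{equation}\label{tay2}
J-H=F_{1,S}+\sum_{1\le l<K}\frac1{l!}(\bar\Omega_{l+1}+F_{l+1,S})[\delta^{\otimes l}]+O_\prec(n^3\zeta^K).
\end{equation}

(ii) Given $R$, choose $K$ with $n^3\zeta^K\le n^{-R}$. By \eqref{basic} and summation over coordinates, the tensors in \eqref{tay} and \eqref{tay2} are $O_\prec(n^{K+2})$. So, with error $O_\prec(n^{-R})$, we may replace $\delta'$ and $\delta-\delta'$ in these polynomials by sufficiently close elements of $\mathcal T_1$ and $\mathcal T_k$.

Subtract the two versions of \eqref{tay} and expand multilinearly. Every term contains $\delta-\delta'$. Every term except $H(\delta-\delta')$ also contains some $F_{l,S}$ or another factor from $\mathcal T_1$. Inserting vector trees into the slots of one vertex gives a vector tree, and the orders add. Hence these terms lie in $\mathcal T_{k+1}$.

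(iii) In the same way, \eqref{tay2} shows that for every $R$ the matrix $J-H$ is a sum of matrix trees of order at least one, up to $O_\prec(n^{-R})$. So $J-H\prec\zeta$, and $J-H$ maps $\mathcal E_k$ into $\mathcal E_{k+1}$. Thus $J$ is invertible w.p.a.1, and for every $K$,
\[
J^{-1}\xi=\sum_{j<K}\{-H^{-1}(J-H)\}^jH^{-1}\xi+O_\prec(\zeta^K).
\]
All terms with $j\ge1$ lie in $\mathcal E_{k+1}$. \qed

\medskip
Define $z_{0,S}=0$ and
\[
z_{j+1,S}=z_{j,S}-H^{-1}\sum_{l=0}^{j+1}\frac1{l!}(\bar\Omega_l+F_{l,S})[z_{j,S}^{\otimes l}].
\]
Because $\bar\Omega_0=0$ and $\bar\Omega_1=H$, induction gives
\begin{equation}\label{z}
z_{j,S}=-H^{-1}F_{0,S}+y_{j,S},\qquad y_{j,S}\in\mathcal T_2\quad(j\ge1).
\end{equation}
The trees in $y_{j,S}$ depend on $S$ only in that each random vertex averages over $S$.

\begin{lemma}
For every $j$, $\Psi_S(z_{j,S})\in\mathcal E_{j+1}$. There is $\hat\delta\in\mathcal E_1$ such that $\Psi(\hat\delta)=0$ w.p.a.1 and $\hat\delta-z_j\prec\zeta^{j+1}$ for every sufficiently large fixed $j$.
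\end{lemma}

\noindent{\bf Proof}. For $j=0$ we have $\Psi_S(0)=F_{0,S}\in\mathcal T_1$. Suppose that the first claim holds for $j$. By \eqref{tay},
\[
H(z_{j+1,S}-z_{j,S})+\Psi_S(z_{j,S})\in\mathcal E_{j+2}.
\]
Hence $z_{j+1,S}-z_{j,S}\in\mathcal E_{j+1}$, and Lemma 4(ii) gives $\Psi_S(z_{j+1,S})\in\mathcal E_{j+2}$.

Let $\varrho=n^{-3c_0-9}$, fix $j_0$ with $\zeta^{j_0+1}\le\varrho/n$, and let $\mathcal B$ be the closed ball of radius $\varrho$ about $z_{j_0}$. The statements in the rest of the proof hold w.p.a.1.

By \eqref{reg} and summation over coordinates, $\|D^lh(X_i,\delta)\|\le n^{c_0+2}$ for $l=1,2,3$, all $i$ and all $\|\delta\|\le1/L$. By Lemma 3, $\max_i|h(X_i,z_{j_0})|\prec\zeta$. It follows that $|h(X_i,\cdot)|\le1$ on $\mathcal B$, and hence $\|D^2\Psi\|\le5e\tau n^{3c_0+6}\le n^{3c_0+8}$ there. Together with Lemma 4(iii) at $z_{j_0}$, this gives $\|I-H^{-1}\nabla\Psi\|\le1/2$ on $\mathcal B$.

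Also $\|H^{-1}\Psi(z_{j_0})\|\le\varrho/2$. So $\delta\mapsto\delta-H^{-1}\Psi(\delta)$ is a contraction of $\mathcal B$ into itself. Let $\hat\delta$ be its fixed point. For fixed $j\ge j_0$ we have $z_j-z_{j_0}\in\mathcal E_{j_0+1}$, so $z_j\in\mathcal B$ and
\[
\|\hat\delta-z_j\|\le2\|H^{-1}\Psi(z_j)\|\prec\zeta^{j+1}.
\]
Since $j$ is arbitrary and $z_j\in\mathcal T_1$, we have $\hat\delta\in\mathcal E_1$. \qed

\medskip
\noindent{\bf Proof of Theorem 1}. Let $(\hat\theta_1,\hat\nu)=\eta^*+\hat\delta$, $\hat\theta=(\hat\theta_1,0)$ and $J=\nabla\Psi(\hat\delta)$. We work on $\mathcal A$.

\emph{Expansion.} Take $K$ so large that $\hat\delta-z_K\prec1/n$, and use \eqref{z}. The first $q$ coordinates of $-H^{-1}F_{0,[n]}$ equal $n^{-1}\sum_i\varphi_i$. By Lemma 2(iii), every unit projection of $y_K$ has variance $\lesssim\zeta^2\rho/n$. By Lemma 2(iv), $Ey_K=\lambda_0+\sum_{j\ge1}\lambda_jn^{-j}$, where $\|\lambda_0\|\lesssim\beta$ and the last sum has norm $\lesssim\rho d/n$.

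Let $b_n$ be the first $q$ coordinates of that sum. Then \eqref{lin} holds for any $c<\epsilon/2$. Since $\|V\|\lesssim\rho$, summing the variances over the first $q$ coordinates gives the stated rate.

\emph{Curvature.} By Lemma 4(iii) and Assumption 1, w.p.a.1 we have $J_{\nu\nu}\succ0$, and the Schur complement $J_{\theta\theta}-J_{\theta\nu}J_{\nu\nu}^{-1}J_{\nu\theta}$ is negative definite. The implicit function theorem gives a smooth stationary multiplier $\nu(\theta)$ for $\theta\in\mathbb R^p$ near $\hat\theta$, with $\nu(\hat\theta)=\hat\nu$. By convexity in $\nu$, it is the unique minimizer. Hence $\ell$ is smooth near $\hat\theta$. At $\hat\theta$ its gradient in $\theta_1$ is zero, and its Hessian in $\theta_1$ is a positive multiple of the Schur complement. So $\hat\theta_1$ is a strict local maximizer of $\ell(\cdot,0)$.

\emph{Inactive coordinates.} For $j>q$, the envelope theorem gives
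\[
\partial_{\theta_j}\ell(\hat\theta)=\frac{n^{-1}\sum_iw_ie^{h(X_i,\hat\delta)}h_j(X_i,\hat\delta)}{n^{-1}\sum_iw_ie^{h(X_i,\hat\delta)}}.
\]
Here $n^{-1}\sum_iw_i\to1$ in probability, because $\rho/n\to0$. By Lemma 3, the denominator is $1+o_p(1)$ and
\[
\max_{i}\max_{j>q}|e^{h(X_i,\hat\delta)}h_j(X_i,\hat\delta)-h_j(X_i,0)|\prec\Lambda\zeta .
\]
Symmetrization and the maximal inequality for Rademacher sums give
\[
E\max_{j>q}\Big|\frac1n\sum_iw_ih_j(X_i,0)-E\{wh_j(X,0)\}\Big|
\le C\Big[\frac{\log(ep)}{n}E\big\{w^2\max_{j>q}h_j(X,0)^2\big\}\Big]^{1/2}.
\]
The right side is $\lesssim\Lambda\{\rho\log(ep)/n\}^{1/2}$. By Assumption 4, $\max_{j>q}|\partial_{\theta_j}\ell(\hat\theta)|<3\gamma/4$ w.p.a.1. Since $\hat\delta\prec\zeta$, we also have $\min_{j\le q}|\hat\theta_j|>a\gamma$ w.p.a.1. Therefore, in a neighborhood of $\hat\theta$,
\[
\ell_p(\theta_1,\theta_2)-\ell_p(\hat\theta)\le\ell(\theta_1,0)-\ell(\hat\theta_1,0)-\frac\gamma4\sum_{j>q}|\theta_j|,
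\]
which is negative unless $\theta=\hat\theta$. \qed

\medskip
\noindent{\bf Proof of Theorem 2}. For a unit vector $u$, write $\xi_i=u^\top\varphi_i/(u^\top Vu)^{1/2}=(w_i/\sqrt\rho)\,v^\top s_i$, where $\|v\|\lesssim1$. These variables have mean zero and variance one. By the Cauchy--Schwarz inequality,
\[
E|\xi_1|^{2+\kappa}\le\big[E(w/\sqrt\rho)^{2+2\kappa}\;E\{(w^2/\rho)|v^\top s|^{4+2\kappa}\}\big]^{1/2}\lesssim n^{(\kappa-c_2)/2}.
\]
So Lyapunov's condition holds, and $n^{-1/2}\sum_i\xi_i\stackrel{\mathcal L}{\to}N(0,1)$. Truncation at a small multiple of $\sqrt n$ and Chebyshev's inequality also give $n^{-1}\sum_i\xi_i^2\to1$ in probability.

Since $\|G_nV^{-1/2}\|\lesssim\rho^{-1/2}$, part (i) follows from \eqref{lin} and the Cram\'er--Wold device. Part (ii) follows from $\sqrt n\|G_nV^{-1/2}b_n\|\lesssim(\rho r^2/n)^{1/2}$.

For (iii), let $\bar u=(u^\top,0^\top)^\top$. On $\mathcal A$,
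\[
u^\top\hat\varphi_i=-w_ie^{h(X_i,\hat\delta)}Dh(X_i,\hat\delta)[J^{-1}\bar u],\qquad
u^\top\varphi_i=-w_iDh(X_i,0)[H^{-1}\bar u].
\]
By Lemma 4(iii), $(J^{-1}-H^{-1})\bar u\in\mathcal E_1$. Lemma 3 then gives $\max_i|u^\top(\hat\varphi_i-\varphi_i)|/w_i\prec\zeta$. Since $n^{-1}\sum_iw_i^2=O_p(\rho)$, we obtain $n^{-1}\sum_i\{u^\top(\hat\varphi_i-\varphi_i)\}^2\prec\rho\zeta^2$. This sum is therefore $o_p(u^\top Vu)$, and (iii) follows.

For the last assertion, take $\epsilon=c_2/(3+2\kappa)$ and $\tau=n^{-\epsilon}\sqrt{n\rho}$. Markov's inequality gives $\Pr(w>\tau)\le n^{-1-\epsilon}$, and $\rho r^2\le n$ gives $\tau r\le n^{1-\epsilon}$. Jensen's inequality under $Q$ gives $Ew^{2+2\kappa}\ge\rho^{1+2\kappa}$. Hence $\rho\le n^{1-c_2/\kappa}\le n^{1-2\epsilon}$, that is, $\tau\ge\rho$. \qed

\medskip
\noindent{\bf Proof of Theorem 3}. Sparsity follows from Theorem 1. Let $K=2m+1$ and $\delta_S^{(j)}=\eta_S^{(j)}-\eta^*$. On $\mathcal A$, the step \eqref{chord} reads $\delta_S^{(j+1)}=\delta_S^{(j)}-J^{-1}\Psi_S(\delta_S^{(j)})$.

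We claim that $\Delta_j=\delta_S^{(j)}-z_{K,S}$ lies in $\mathcal E_{j+1}$ for $j\le K$. This holds for $j=0$. Suppose that it holds for some $j<K$. Lemmas 4(ii) and 5 give $\Psi_S(\delta_S^{(j)})-H\Delta_j\in\mathcal E_{j+2}$. Lemma 4(iii) then gives $\Delta_{j+1}=\Delta_j-J^{-1}\Psi_S(\delta_S^{(j)})\in\mathcal E_{j+2}$, which proves the claim. Consequently
\[
\delta_S^{(K)}=-H^{-1}F_{0,S}+y_{K,S}+O_\prec(\zeta^{2m+2}).
\]

The $\varpi_j$ are the Lagrange weights for extrapolating from the nodes $1/n_j$ to zero. They are bounded, $\sum_j\varpi_j=1$, and $\sum_j\varpi_jn_j^{-l}=0$ for $l=1,\ldots,m$. We apply the combination \eqref{jack} to the first two terms in turn.

The average $j^{-1}\sum_lF_{0,S_{jl}}$ is a sample mean over $jn_j\ge n-m$ observations. Its difference from $F_{0,[n]}$ has mean zero, and each unit projection of the difference has variance $\lesssim\rho\{1/(jn_j)-1/n\}\lesssim\rho/n^2$.

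By Lemma 2(iii), each unit projection of the combination of the $y_{K,S}$ has variance $\lesssim\zeta^2\rho/n$. By Lemma 2(iv), $Ey_{K,S}$ is a polynomial in $1/|S|$, and the weights cancel its powers $1,\ldots,m$. The mean of the combination therefore has norm $\lesssim\beta+\zeta^{2m+2}$.

Finally, $\zeta^{2m+2}=O(n^{-(m+1)\epsilon})$ and $\rho\ge1$. So \eqref{lin} holds for $\tilde\theta_1$ with $b_n=0$ and any $c<\min\{\epsilon/2,(m+1)\epsilon-1/2\}$. The normal limit follows as in Theorem 2.

The quadratic form is unchanged if we normalize $B_n$ so that $B_nVB_n^\top=I_{d_0}$. Theorem 2(iii) and polarization then give $B_n\hat VB_n^\top\to I_{d_0}$ in probability. Taking $G_n=B_nV^{1/2}$ yields the chi-squared limit. \qed

\medskip
\noindent{\bf Proof of Theorem 4}. Let $N_\circ$, $N_0$ and $N_1$ count the observations with $A=0$, with $(A,Y)=(1,0)$ and with $(A,Y)=(1,1)$, respectively. Put $k=r-2$. Then $N_1/(n\alpha)\to1/2$ in probability, and $\sqrt{n\alpha}\log(N_1/N_0)\stackrel{\mathcal L}{\to}N(0,4)$.

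(i) Sums below run over the $N_1$ observed vectors $Z_i$. Let $\hat M=\inf_\lambda N_1^{-1}\sum e^{\lambda^\top Z_i}$. For $0<\theta<1$, the weighted arithmetic--geometric mean inequality gives
\begin{align*}
ne^{\ell(\theta)}&=\inf_{\nu_1,\nu_2}\big[N_\circ e^{-\nu_1/2}+e^{\nu_1/2}\{N_0e^{-\nu_2\theta}+N_1\hat Me^{\nu_2(1-\theta)}\}\big]\\
&=2\Big\{N_\circ\Big(\frac{N_0}{1-\theta}\Big)^{1-\theta}\Big(\frac{N_1\hat M}{\theta}\Big)^{\theta}\Big\}^{1/2}.
\end{align*}
Suppose that the normal limit holds. Then $\hat\theta\to1/2$ in probability, so $a\gamma<\hat\theta<1$ w.p.a.1. As $\ell(\hat\theta)$ is finite, $\hat M>0$ and $\hat\theta$ is a stationary point of $\ell$. That is,
\begin{equation}\label{logit}
\log\{\hat\theta/(1-\hat\theta)\}=\log(N_1/N_0)+\log\hat M .
\end{equation}

Let $\bar Z$ be the mean of the observed $Z_i$. Put $v=\bar Z/\|\bar Z\|$ and $\varepsilon_i=v^\top(Z_i-\bar Z)$. A Gaussian sample mean is independent of its residuals. So, given $N_1$, the $\varepsilon_i$ are distributed as the residuals of a standard normal sample. Hence $\sum\varepsilon_i=0$, and $N_1^{-1}\sum\varepsilon_i^2e^{|\varepsilon_i|}\le C$ w.p.a.1 for a constant $C\ge1$.

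Taking $\lambda=-xv$ with $0\le x\le1$ gives $\log\hat M\le-x\|\bar Z\|+Cx^2$. With $x=\min(1,\|\bar Z\|)/(2C)$, this yields
\[
\log\hat M\le-\min(1,\|\bar Z\|^2)/(4C).
\]
Now $N_1\|\bar Z\|^2\sim\chi^2_k$, and the hypothesis gives $\liminf k/\sqrt{n\alpha}>0$. So $\sqrt{n\alpha}\log\hat M\le-c$ w.p.a.1 for some $c>0$. By \eqref{logit}, $\limsup\Pr(\hat\theta>1/2)<1/2$, which contradicts the normal limit.

(ii) Here $k/(n\alpha)\to\infty$. Let $\sigma^2=(n\alpha)^{-1/2}\min\{n\alpha,k/(n\alpha)\}^{1/4}$. Then
\[
\sigma\to0,\qquad\sigma^2\sqrt{n\alpha}\to\infty,\qquad\sigma^2n\alpha/\sqrt k\to0 .
\]
Let $\mathbb P_0$ be the law of the sample when $\mu=0$. Let $\mathbb P_1$ be its law when $\mu$ is drawn uniformly from $\{\pm\sigma/\sqrt k\}^k$. The variables $(A_i,A_iY_i)$ have the same law under both. Given them, the likelihood ratio has second moment under $\mathbb P_0$ equal to
\[
E\exp(N_1\mu^\top\mu')=\{\cosh(N_1\sigma^2/k)\}^k\le\exp\{N_1^2\sigma^4/(2k)\},
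\]
where $\mu'$ is an independent copy of $\mu$. This tends to one in probability. By bounded convergence, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

Under $\mathbb P_0$ we have $\theta^*=1/2$. Under every component of $\mathbb P_1$ we have $\theta^*=\frac12-\frac12\tanh(\sigma^2/4)$. The gap is of larger order than $\sqrt{\rho/n}\asymp(n\alpha)^{-1/2}$. So, for large $n$, the events that $T_n$ lies within $C\sqrt{\rho/n}$ of each of the two values are disjoint. The two error probabilities therefore sum to at least $1-o(1)$. \qed

\section*{References}
\begin{description}
\item Andrews, D. W. K. (2002). Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. {\sl Econometrica} {\bf 70} 119-162.
\item Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. {\sl Probability Theory and Related Fields} {\bf 132} 579-612.
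\item Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Butcher, J. C. (1963). Coefficients for the study of Runge--Kutta integration processes. {\sl Journal of the Australian Mathematical Society} {\bf 3} 185-201.
\item Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. {\sl Journal of Econometrics} {\bf 185} 283-304.
\item Chang, J., Shi, Z. and Zhang, J. (2023). Culling the herd of moments with penalized empirical likelihood. {\sl Journal of Business and Economic Statistics} {\bf 41} 791-805.
\item Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. {\sl Annals of Statistics} {\bf 46} 3185-3216.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
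\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\sl Review of Economic Studies} {\bf 82} 991-1030.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\sl Journal of the American Statistical Association} {\bf 96} 1348-1360.
\item Imbens, G. W., Spady, R. H. and Johnson, P. (1998). Information theoretic approaches to inference in moment condition models. {\sl Econometrica} {\bf 66} 333-357.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\sl Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
\item Kitamura, Y. and Stutzer, M. (1997). An information-theoretic alternative to generalized method of moments estimation. {\sl Econometrica} {\bf 65} 861-874.
\item Koltchinskii, V. (2025). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 61}.
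\item Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. {\sl Journal of the American Statistical Association} {\bf 89} 278-288.
\item Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. {\sl Biometrika} {\bf 99} 703-716.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. {\sl Journal of Functional Analysis} {\bf 262} 2272-2288.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\sl Annals of Statistics} {\bf 16} 356-366.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. {\sl Annals of Statistics} {\bf 35} 634-672.
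\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. {\sl Journal of the American Statistical Association} {\bf 66} 524-533.
\item Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\item Sueishi, N. (2013). Identification problem of the exponential tilting estimator under misspecification. {\sl Economics Letters} {\bf 118} 509-511.
\item Tang, N.-S., Yan, X.-D. and Zhao, P.-Y. (2016). Exponentially tilted likelihood inference on growing dimensional unconditional moment models. arXiv:1612.08246.
\end{description}

\end{document}
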